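# The Hierarchy Is Necessary for Globally Convergent Blind MIMO Deconvolution with a Common Decorrelation Weight

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider $K$ blind equalizers, each descending the constant modulus (CM) cost plus $\beta$ times its squared cross-correlations with a chosen subset of the other outputs. Touzni, Fijalkow, Larimore, and Treichler obtained global convergence by wiring these penalties hierarchically. We ask which other wirings work. Our setting is the mean dynamics for real, noise-free, left-invertible mixtures of i.i.d. sub-Gaussian sources with a common kurtosis. For $\beta$ above an absolute constant, we prove that a wiring is globally convergent on all such channels if and only if it is a hierarchy. Two failure mechanisms underlie the result. First, for these $\beta$ and all sufficiently long equalizers, the symmetrical multiuser CM criterion has spurious local minima on every channel, even with two BPSK sources. Two outputs then share the spectrum of one source. Second, if the weights around a triangle of equalizers have different products in the two directions, some instantaneous channel with $K+5$ sources makes a mixture of three sources exponentially stable.**

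***Index Terms*—Blind adaptive source separation, constant modulus criterion, MIMO convolutional systems, spurious minima.**

## I. INTRODUCTION

### A. Problem Formulation

Several CM equalizers fed by one antenna array may all restore the same source. A standard remedy is to penalize the correlations between their outputs. The designer must then decide which equalizer is penalized for its correlation with which output. We call this choice the *wiring*.

In the symmetrical criteria of [2] and [3], every equalizer avoids every other output. In the hierarchical criteria of [1], equalizer $k$ avoids only outputs $1,\dots,k-1$, and all minima are separating when the weight is large enough. There are $2^{K(K-1)}$ wirings, including ties between equalizers and cyclic priorities, and $K!$ of them are hierarchies. We determine which of them share the guarantee of [1].

### B. Data Model

We observe $P\ge K\ge2$ sources through an FIR channel with $L>P$ sensors. The $p$th column of the channel has degree $Q_p$, and each equalizer $g_k$ has $N$ taps per sensor. We assume the following.

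- **A1)** Signals and filters are real, and there is no noise.
- **A2)** The sources are mutually independent i.i.d. sequences with zero mean and unit variance.
- **A3)** They have a common kurtosis $\rho=E[s^4]\in[1,3)$. We put $\kappa=3-\rho$, so that $\kappa=2$ for BPSK.
- **A4)** The channel convolution matrix $\mathcal T$ has full column rank (see [1, Lemma 1] for sufficient conditions).

The overall response $f_k=\mathcal T^{\top}g_k$ consists of subvectors $f_{kp}$ of length $M_p=N+Q_p$. The $k$th output is
$$y_k(n)=\sum_{p=1}^P\sum_{i=0}^{M_p-1}f_{kp}(i)\,s_p(n-i).$$
By A4), every overall response is achievable and $R=\mathcal T^{\top}\mathcal T$ is positive definite. In the *instantaneous* case ($N=1$, $Q_p=0$), every positive definite $P\times P$ matrix $R$ arises from some channel.

### C. Related Work

*1) Ordered Methods:* Deflation [4] and the hierarchical criteria [1] obtain their guarantees by induction on the outputs. The choice of weight in CM criteria with a cross-correlation penalty is studied further in [5] and [6]. These works seek sufficient conditions for a given scheme. We prove a converse covering all wirings.

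*2) Symmetrical Methods:* The symmetrical penalty appears in [7] for instantaneous mixtures and in [2], [3] for convolutional ones. It is remarked in [1] that it can create spurious minima, but none is constructed there. The instantaneous case suggests that a large weight might remove them, since the only local maxima of the fourth-power contrast on the orthogonal group are signed permutations [8], [9]. We show that a large weight does not remove them in the convolutional case.

Nonseparating minima are also known for a single complex CM filter applied to BPSK signals [10]. Ours have a different origin, because under A1)–A4) the one-filter cost has no spurious minimum.

*3) Nongradient Adaptation:* When each player in a game descends its own cost, a stable point need not be a minimum for each player [11]. Here we must produce such a point with prescribed costs, using only a channel common to all players. We use the scaling idea of Fisher and Fuller [12]. The condition that emerges is the failure of Kolmogorov's cycle criterion [13] on a triangle.

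### D. Organization

Section II defines the criteria and their mean dynamics. Section III describes two families of stationary points. Section IV studies their stability and classifies the wirings. Section V gives an example, and Section VI concludes. The longer proofs are in the appendices.

## II. COUPLED CRITERIA

### A. Cost Function Definition

We set the dispersion constant to one, which only rescales the filters. By A2) and A3), the CM cost is
$$\Phi_c(f)=E[(y^2-1)^2]=3\|f\|^4-\kappa\|f\|_4^4-2\|f\|^2+1 .$$
The cross-correlations of two outputs, and their energy over all lags, are
$$c_m(f_k,f_l)=\sum_{p,i}f_{kp}(i)f_{lp}(i-m),\qquad C(f_k,f_l)=\sum_m c_m(f_k,f_l)^2 .$$
Given weights $\beta_{kl}\ge0$, equalizer $k$ has the criterion
$$\Phi_k=\Phi_c(f_k)+\sum_{l\ne k}\beta_{kl}\,C(f_k,f_l). \tag{1}$$

*Definition 1:* A *wiring* of weight $\beta>0$ is a choice of $\beta_{kl}\in\{0,\beta\}$. We write $k\to l$ if $\beta_{kl}=\beta$. A wiring is *layered* if the equalizers can be given ranks such that, for $k\ne l$, we have $k\to l$ exactly when the rank of $l$ is at most that of $k$. It is a *hierarchy* if these ranks are distinct, and *symmetrical* if they are all equal.

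The symmetrical wiring performs gradient descent on the single function
$$\Phi_{\rm sym}=\sum_k\Phi_c(f_k)+\beta\sum_{k<l}C(f_k,f_l).$$

### B. Adaptive Optimization

Each $g_k$ descends its own criterion, and all are updated simultaneously. In terms of overall responses, the mean dynamics are
$$\dot f_k=-R\,V_k,\qquad V_k=\tfrac14\nabla_{f_k}\Phi_k , \tag{2}$$
$$V_k=(3\|f_k\|^2-1)f_k-\kappa f_k^3+\sum_{l\neq k} b_{kl}\,T[c(f_k,f_l)]\,f_l . \tag{3}$$
Here $b_{kl}=\beta_{kl}/2$, powers of vectors are entrywise, and the Toeplitz matrix $T[\lambda]=(\lambda_{i-j})$ acts on each source subvector. We also write $b=\beta/2$.

A matrix is *positive stable* if all its eigenvalues have positive real part. Let $\mathcal J$ be the Jacobian of $(V_1,\dots,V_K)$.

*Definition 2:* A state is *separating* if each $f_k$ has exactly one nonzero tap and these taps belong to distinct sources. A *trap* is a nonseparating equilibrium of (2) at which $(I_K\otimes R)\mathcal J$ is positive stable. A wiring is *globally convergent*, for given $\beta$ and $\rho$, if almost every trajectory of (2) converges to a separating state for every $P\ge K$, every $N$, and every channel satisfying A4).

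A trap attracts an open set of initializations, so it rules out global convergence. The positive direction of our classification is essentially the result of [1].

*Proposition 1 ([1]):* If $\beta>2\rho$, every hierarchy is globally convergent.

*Proof:* See Appendix A, which gives the argument for (2).

## III. EXTREMA ANALYSIS

### A. Equilibria at Which the Penalties Vanish

Suppose that $f$ has $m$ nonzero taps, each equal to $(3m-\kappa)^{-1/2}$. Then $\nabla\Phi_c(f)=0$, and
$$H=\tfrac14\nabla^2\Phi_c(f)=\theta I+6ff^{\top}-3\kappa\,\mathrm{diag}(f^2),\qquad \theta=\frac{\kappa}{3m-\kappa}. \tag{4}$$
Thus $H$ equals $2$ along $f$, equals $-2\theta$ on the directions within the support that are orthogonal to $f$, and equals $\theta$ off the support. It is positive definite when $m=1$.

In the instantaneous case, let every $f_k$ have this form, with $\langle f_k,f_l\rangle=0$ whenever $\beta_{kl}>0$. This state is an equilibrium, and (3) gives
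$$(\mathcal J\xi)_k=H_k\xi_k+\sum_{l\neq k} b_{kl}\big(\langle \xi_k,f_l\rangle+\langle f_k,\xi_l\rangle\big)f_l . \tag{5}$$

### B. Equilibria That Split the Band

A lowpass and a highpass version of one source are nearly uncorrelated. A small contribution from a second source can cancel the remaining correlation.

Consider two equalizers, two sources, and five taps per source, indexed from $-2$ to $2$. Identify sequences with Laurent polynomials, and put $h^-(z)=h(-z)$. Let $\zeta$ be the root of
$$\chi(t)=t^4-7t^3+51t-18$$
in $(3.8064,\,3.8065)$. Set $a=z+\sqrt\zeta+z^{-1}$ and
$$x_1=\big(a^2,\ aa^-\big),\qquad x_2=\big((a^-)^2,\ -aa^-\big). \tag{6}$$
Then $C(x_1,x_2)=0$, by the algebra familiar from alias cancellation in two-channel filter banks [14].

*Lemma 1:* There is an absolute constant $\gamma$ such that, for all $\kappa\in(0,2]$ and $\beta\ge\gamma\kappa$, the function
$$\Psi=\Phi_c(f_1)+\Phi_c(f_2)+\beta C(f_1,f_2)$$
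of these 20 taps has a stationary point with the following properties.

1. The Hessian of $\Psi$ is positive definite.
2. We have $\|f_1\|=\|f_2\|$, and the $5\times5$ matrix $T[c(f_1,f_2)]$ satisfies, in operator norm,
$$b\,\|T[c(f_1,f_2)]\|<3\|f_1\|^2-1. \tag{7}$$
3. Both outputs draw more than 90% of their power from source 1, and no tap carries half the power of an output.

Moreover, $f_k/\|f_k\|\to x_k/\|x_k\|$ as $\beta/\kappa\to\infty$.

*Proof:* See Appendix B.

Inequality (7) is what keeps the point stable when more taps and more sources become available.

## IV. STABILITY ANALYSIS

### A. Unlinked Pairs

*Proposition 2:* If a wiring has neither $1\to2$ nor $2\to1$, it has a trap on the instantaneous channel with $P=K$ and $R=I$.

*Proof:* Take $f_1=f_2=e_1/\sqrt\rho$ and $f_k=e_k/\sqrt\rho$ for $k\ge3$, where the $e_k$ are canonical vectors. Formula (5) applies, and every $H_k$ is diagonal and positive. Each arrow adds $b/\rho$ to one diagonal entry of $\mathcal J$ and $b/\rho$ to one other entry of the same row. Hence $\mathcal J$ is strictly diagonally dominant with positive diagonal, and so it is positive stable. ∎

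### B. Equalizers of Equal Rank

*Proposition 3:* Let $\beta\ge\gamma\kappa$, and consider a layered wiring in which equalizers 1 and 2 have the same rank. Suppose that some integer $d\geq1$ satisfies
$$4d<\min(M_1,M_2),\qquad \max_pM_p\le5d . \tag{8}$$
Then, on every channel with these lengths satisfying A4), there is a trap whose first two outputs have property 3 of Lemma 1. For the symmetrical wiring, it is a strict local minimum of $\Phi_{\rm sym}$. Condition (8) holds whenever $N>4\max_pQ_p+16$.

*Proof:* For $p=1,2$, choose $0\le o_p<M_p-4d$, and call the taps $o_p,o_p+d,\dots,o_p+4d$ of source $p$ the *grid*. By (8), they form a whole residue class modulo $d$ in the window of that source. Place the pair from Lemma 1 on the grid, with zeros elsewhere. For $k\ge3$, give $f_k$ one tap equal to $\rho^{-1/2}$ on source $k$.

Only the pair $(f_1,f_2)$ has nonzero cross-correlations, and these occur at multiples of $d$. Therefore $T[c(f_1,f_2)]$ preserves each residue class of each source. By (3) and Lemma 1, the state is an equilibrium.

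Next consider the Hessian of $\Psi/4$ in all taps of $f_1$ and $f_2$. The penalty contributes the form
$$b\|Dc\,\xi\|^2+2b\,\xi_1^{\top}T[c]\,\xi_2 .$$
The differential $Dc$ sends grid variations to sequences supported on multiples of $d$. It sends the other variations to sequences that vanish on those lags. The CM terms do not couple the two kinds of variation either, so the Hessian splits into two blocks.

The grid block is positive definite by Lemma 1. The other block is at least
$$(3\|f_1\|^2-1)(\|\xi_1\|^2+\|\xi_2\|^2)+2b\,\xi_1^{\top}T[c]\,\xi_2 .$$
Every residue class has at most five taps. Hence $T[c]$ is a direct sum of principal submatrices of the matrix in (7), and this block is also positive definite.

Now order the equalizers by rank, which makes $\mathcal J$ block triangular. The diagonal block of a layer is the Hessian, in that layer's variables, of one quarter of the sum of its CM costs and penalties, with each internal pair counted once. Every penalty other than $C(f_1,f_2)$ is nonnegative and vanishes at our state, so its Hessian is positive semidefinite. By (4) and the preceding paragraph, each diagonal block is positive definite. Its product with $I\otimes R$ therefore has positive eigenvalues. In the symmetrical case there is one layer, and $\mathcal J=\frac14\nabla^2\Phi_{\rm sym}$.

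Finally, if $N>4\max_pQ_p+16$, then $d=\lceil\max_pM_p/5\rceil$ satisfies $4d<N$, which gives (8). ∎

For a fixed channel, varying $(d,o_1,o_2)$ gives at least a constant times $N^3$ distinct spurious minima of $\Phi_{\rm sym}$. When $K=P=2$, there are only $8M_1M_2$ separating minima. For $\beta\ge\gamma\kappa$, the spurious minima therefore outnumber the separating ones by an unbounded factor as the equalizers are lengthened.

### C. Unbalanced Triangles

The next statement allows arbitrary nonnegative weights and does not require them to be large.

*Proposition 4:* Let $K\ge3$, and suppose that
$$\beta_{12}\beta_{23}\beta_{31}\ne\beta_{21}\beta_{32}\beta_{13}. \tag{9}$$
For every $\rho\in[1,3)$, there is an instantaneous channel with $P=K+5$ sources on which (2) has a trap. At this trap, output 3 is an equal mixture of three sources.

*Proof:* See Appendix C.

At this equilibrium, $\Phi_3$ has two directions of negative curvature in $f_3$. The feedback through the other equalizers holds $f_3$ on the saddle.

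### D. Classification of the Wirings

*Theorem 1:* Assume A1)–A4), and let $\gamma$ be the constant of Lemma 1.

1. If $\beta\ge\gamma(3-\rho)$, every wiring that is not a hierarchy has a trap on some channel with at most $K+5$ sources.
2. If $\beta>\max(6,2\gamma)$, then for every $K\ge2$ and $\rho\in[1,3)$, a wiring is globally convergent if and only if it is a hierarchy.
3. For any $\beta>0$, a wiring that is globally convergent for all $\rho\in[1,3)$ must be a hierarchy.

*Proof:* An unlinked pair gives a trap by Proposition 2. A triple satisfying (9), after relabeling, gives one by Proposition 4. Suppose that neither occurs.

Let $k\to l\to m$ with $k\ne m$. If $k\to m$ were absent, then $m\to k$ would be present. The triangle would then have product $\beta^3$ in one direction and zero in the other, which is excluded. So the wiring is transitive on distinct indices and links every pair. It therefore defines a total preorder, that is, it is layered.

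If it is not a hierarchy, two ranks coincide. Proposition 3 then applies to a memoryless channel with $P=K$ and $N=5$. This proves part 1.

Part 2 follows from part 1 and Proposition 1. For part 3, choose $\rho$ with $3-\rho\le\beta/\gamma$. ∎

## V. EXAMPLE

Take two BPSK sources, $Q_1=Q_2=1$, $N=4$, and any channel satisfying A4). Table I gives the limit, as $\beta\to\infty$, of the spurious minimum of $\Phi_{\rm sym}$. It is obtained by evaluating (6) at the scale found in Appendix B.

**TABLE I. Overall Responses at the Limiting Spurious Minimum**

| Delay | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| Output 1, source 1 | 0.077 | 0.300 | 0.447 | 0.300 | 0.077 |
| Output 1, source 2 | −0.077 | 0 | 0.139 | 0 | −0.077 |
| Output 2, source 1 | 0.077 | −0.300 | 0.447 | −0.300 | 0.077 |
| Output 2, source 2 | 0.077 | 0 | −0.139 | 0 | 0.077 |

The two outputs are uncorrelated at every lag, although each takes 92.6% of its power from source 1. Both eyes are closed. Each CM cost is about 0.58, against zero at separation.

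## VI. CONCLUSION

Under A1)–A4) and for a large common weight, the hierarchies of [1] are exactly the globally convergent wirings. A missing link lets two equalizers restore the same source. A tie lets them divide the spectrum of one source. An unbalanced triangle lets the channel stabilize a saddle.

The results concern the mean dynamics. We have not evaluated $\gamma$, so Proposition 3 does not settle moderate weights such as $\beta=4$ for BPSK. The channel of Proposition 4 is built by separating time scales and may be badly conditioned. Complex signals, and general unequal weights for which all triangles are balanced, remain to be studied.

## APPENDIX A

### A. Proof of Proposition 1

Trajectories are bounded, since (3) and $\kappa\le2$ give
$$\tfrac{d}{dt}f_k^{\top}R^{-1}f_k\le-2(\|f_k\|^4-\|f_k\|^2).$$

Suppose inductively that, for almost every initialization, the first $k-1$ filters converge exponentially to a separating equilibrium. Let $\mathcal I$ be the set of sources it uses. Then $f_k$ descends
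$$\bar\Phi(f)=\Phi_c(f)+(\beta/\rho)\sum_{p\in\mathcal I}\|f_p\|^2$$
up to an exponentially decaying error. Each nonzero tap of a stationary point of $\bar\Phi$ satisfies
$$\kappa f_p(i)^2=3\|f\|^2-1+\tfrac{\beta}{2\rho}\mathbf 1_{p\in\mathcal I}.$$
Summing over the support determines $\|f\|^2$, so there are finitely many stationary points. Along the trajectory, $\|\nabla\bar\Phi\|^2$ is integrable and Lipschitz in time, and hence tends to zero. Thus $f_k$ converges to a stationary point.

At $f=0$, the Hessian is negative on an unused source. If $f$ has at least two nonzero taps, the Hessian on the support is $4(6ff^{\top}-2\kappa\,\mathrm{diag}f^2)$, which is negative orthogonally to $f$. A single tap on a source in $\mathcal I$ would need $\rho f_p(i)^2=1-\beta/(2\rho)<0$, which is impossible. A single tap on an unused source has a positive definite Hessian.

The Jacobian of the first $k$ equations is block triangular. So each of the finitely many nonseparating limits has an unstable eigenvalue, and by the center-stable manifold theorem [15] it attracts a set of measure zero. The separating limits are exponentially stable, which completes the induction. ∎

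## APPENDIX B

We prove Lemma 1. Until the last subsection, $\kappa=2$. We first minimize $\Phi_c(f_1)+\Phi_c(f_2)$ under the nine constraints $c(f_1,f_2)=0$.

### A. Coordinates on the Constraint Set

The constraint reads $\sum_pf_{1p}(z)f_{2p}(1/z)=0$. At (6), variations of the source-1 components produce $\xi_1(z)a^-(z)^2+a(z)^2\xi_2(1/z)$. Since $a$ and $a^-$ are coprime, this map on ten variables has a one-dimensional kernel, and so it has rank nine. The constraint set is therefore locally a manifold of dimension 11.

For sequences $A,B,u,v$ supported on $\{-1,0,1\}$, the pair
$$f_1=(Au,\ Av^-),\qquad f_2(1/z)=(B^-v^-,\ -B^-u) \tag{10}$$
satisfies the constraint. It equals (6) when $A=B=u=v=a$. By coprimality, the kernel of the differential of (10) at that point is spanned by $(a,a,-a,-a)$, so the differential has rank 11.

Consequently, local coordinates on the manifold are $n_k=\|f_k\|^2$, $k=1,2$, together with the nine parameters in
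$$\begin{aligned}
A&=(1+\alpha',\ \sqrt\zeta(1+\alpha),\ 1-\alpha'),& u&=(1+\tau+\mu',\ \sqrt\zeta(1+\mu),\ 1+\tau-\mu'),\\
B&=(1+\epsilon',\ \sqrt\zeta(1+\epsilon),\ 1-\epsilon'),& v&=(1-\tau+\nu',\ \sqrt\zeta(1+\nu),\ 1-\tau-\nu').
\end{aligned}$$

Let $S$ and $Z$ be the sums of squares and of fourth powers of the taps of $(Au,Av^-)$, and put $q(A,u,v)=Z/S^2$. The corresponding ratio for $f_2$ is $q(B,v,u)$. With $\phi(q)=1/(3-2q)$, we have
$$\Phi_c=1-\phi(q)+(3-2q)\,(n-\phi(q))^2 .$$
It suffices to show that
$$F=\phi(q(A,u,v))+\phi(q(B,v,u))$$
has a nondegenerate local maximum at the origin of the nine parameters. At the origin,
$$S=12+8\zeta+2\zeta^2\approx71.43,\quad Z=36+80\zeta^2+2\zeta^4\approx1615,\quad \vartheta:=Z/S\approx22.61 .$$

### B. Hessian on the Constraint Set

The function $F$ is invariant under two commuting linear involutions. One negates the primed parameters, and the other exchanges $(A,u)$ with $(B,v)$. Its gradient at the origin therefore vanishes if it vanishes on their common fixed space. Its Hessian splits over their four joint eigenspaces, and on each of these the two terms of $F$ have the same quadratic part.

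*1) The Fixed Space:* Here $A=B=(1,s,1)$ and $u=v=(1,s',1)$. With $t=ss'$ and $w=s-s'$,
$$S=12+8t+2t^2+4w^2,\qquad Z=36+80t^2+2t^4+16tw^2+4w^4 .$$
At $w=0$, we get $\partial_tq=32\chi(t)/S^3$. Also $\chi(\zeta)=0$ and $\chi'(\zeta)\approx-32.7<0$. The coefficient of $w^2$ in $\log q$ at $t=\zeta$ is $8(2\zeta-\vartheta)/Z<0$. So the origin is stationary for $F$, and this block is negative definite.

For the other blocks, let $S_j$ and $Z_j$ be the terms of degree $j$ in $S$ and $Z$, and put $D=Z_1-2\vartheta S_1$. The quadratic part of $\phi(q)$ is $-\phi'(q)\,\mathcal E/S^2$, where
$$\mathcal E=2\vartheta S_2-Z_2+\frac{S_1(\vartheta S_1+2D)}{S}-\frac{2D^2}{3S^2-2Z} \tag{11}$$
and $S,Z,q$ are evaluated at the origin. We must show that $\mathcal E$ is positive definite.

*2) The Two Spaces $\epsilon'=\pm\alpha'$, $\nu'=\pm\mu'$:* The outer, next, and center taps are
$$\begin{aligned}
Au:&\quad (1+\alpha')(1+\mu'),&&\sqrt\zeta(2+\alpha'+\mu'),&&\zeta+2-2\alpha'\mu',\\
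Av^-:&\quad -(1+\alpha')(1+\nu'),&&\sqrt\zeta(\alpha'-\nu'),&&\zeta-2+2\alpha'\nu'.
\end{aligned}$$
The remaining taps follow by negating the parameters. Thus $S_1=Z_1=0$, and
$$S_2=4(1+\zeta)(\alpha'^2+\mu'^2),\qquad Z_2=(24+48\zeta^2)(\alpha'^2+\mu'^2)-\ell_\pm\alpha'\mu',$$
with $\ell_+=64$ and $\ell_-=16(\zeta-2)^3+128<223$. The coefficient of $\alpha'^2+\mu'^2$ in $\mathcal E$ is
$$8\vartheta(1+\zeta)-24-48\zeta^2>143>\ell_\pm/2 .$$
Both forms are therefore positive definite.

*3) The Space $\epsilon=-\alpha$, $\nu=-\mu$, with $\tau$ Free:* The responses are symmetric, with outer, next, and center taps
$$\begin{aligned}
Au:&\quad 1+\tau,&&\sqrt\zeta(2+\alpha+\mu+\tau+\alpha\tau),&&\zeta(1+\alpha)(1+\mu)+2+2\tau,\\
Av^-:&\quad \tau-1,&&\sqrt\zeta(\tau-\alpha-\mu+\alpha\tau),&&\zeta(1+\alpha)(1-\mu)-2+2\tau .
\end{aligned}$$
Expansion gives
$$\begin{aligned}
S_1&=(8\zeta+4\zeta^2)\alpha+16\zeta(\mu+\tau),\\
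S_2&=(4\zeta+2\zeta^2)(\alpha^2+\mu^2)+(12+4\zeta)\tau^2+16\zeta\alpha(\mu+\tau),\\
Z_1&=8\zeta^2(\zeta^2+20)\alpha+16\zeta(3\zeta^2+4\zeta+4)\mu+16\zeta(\zeta^2+4\zeta+12)\tau,\\
Z_2&=(12\zeta^4+96\zeta^2)(\alpha^2+\mu^2)+(96\zeta^2+216)\tau^2+288\zeta^2\mu\tau\\
&\quad+(144\zeta^3+96\zeta^2+64\zeta)\alpha\mu+(48\zeta^3+160\zeta^2+192\zeta)\alpha\tau .
\end{aligned}$$
Substitute $3.8064<\zeta<3.8065$ into (11). Each entry of the matrix of $\mathcal E$ in $(\alpha,\mu,\tau)$ is within 5 of the corresponding entry of
$$\begin{pmatrix}563&-390&-31\\-390&890&-149\\-31&-149&427\end{pmatrix}.$$
Each row of this matrix is diagonally dominant with margin at least 142. Hence $\mathcal E$ is positive definite.

We have proved that $\sigma(x_1,x_2)$, with $\sigma^{-2}=3S-2\vartheta$, is a nondegenerate constrained local minimum.

### C. The Multiplier

Since $Dc$ has full rank, there is a unique $\Lambda\in\mathbb R^9$ such that, at this point,
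$$\tfrac14\nabla\Phi_c(f_1)+T[\Lambda]f_2=0,\qquad \tfrac14\nabla\Phi_c(f_2)+T[\Lambda]^{\top}f_1=0. \tag{12}$$
Here $3\|f_1\|^2-1=2\sigma^2\vartheta$. Writing $\Lambda=2\sigma^2\lambda$, the first equation becomes
$$\vartheta x_1-x_1^3+T[\lambda]x_2=0 .$$

The point is fixed by time reversal. It is also fixed by the exchange $(f_1,f_2)\mapsto(\iota f_2,\iota f_1)$, where $\iota(h_1,h_2)=(h_1^-,-h_2^-)$. These maps preserve the cost and send $c_m$ to $c_{-m}$ and to $(-1)^mc_{-m}$, respectively. By uniqueness, $\lambda_{-m}=\lambda_m$ and $\lambda_1=\lambda_3=0$.

The equations for the outer tap of each source, and for the next tap of source 1, give
$$\lambda_2=-\frac{\vartheta-1}{\zeta}\approx-5.68,\quad \lambda_0=\vartheta-4\zeta-\lambda_2\approx13.06,\quad \lambda_4=-2\lambda_2-\lambda_0\approx-1.71 .$$
The eigenvalues of $T[\lambda]$ are
$$\lambda_0\pm\lambda_2,\qquad \lambda_0-\lambda_4,\qquad \lambda_0+\tfrac12\lambda_4\pm\big(\tfrac14\lambda_4^2+2\lambda_2^2\big)^{1/2}.$$
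They all lie in $(4,21)$, whereas $\vartheta>22$. Therefore
$$\|T[\Lambda]\|<3\|f_1\|^2-1. \tag{13}$$

### D. Finite Weight and Arbitrary Kurtosis

We use the standard quadratic penalty argument [16]. Stationary points of $\Psi$ are the solutions of (12) together with $c(f_1,f_2)=\Lambda/b$. At $1/b=0$, this system has an invertible Jacobian, because $Dc$ has full rank and the Hessian $\mathcal L$ of the Lagrangian is positive definite on $\ker Dc$.

The implicit function theorem gives a locally unique solution for all large $b$, tending to the constrained minimum. By uniqueness it is fixed by the exchange, so $\|f_1\|=\|f_2\|$. The Hessian of $\Psi/4$ is $\mathcal L+b\,Dc^{\top}Dc$, which is positive definite for all large $b$. Inequality (7) follows from (13) by continuity. Property 3 follows by continuity from
$$\|a^2\|^2/S\approx0.926,\qquad(\zeta+2)^2/S\approx0.472 .$$
This proves the lemma for $\kappa=2$ and $\beta\ge2\gamma$, for some absolute constant $\gamma$.

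For general $\kappa$, take this solution at weight $2\beta/\kappa$. Put $\theta=3\|f_1\|^2-1>0$, and multiply both filters by $t$, where $t^{-2}=1+(1-\kappa/2)\theta$. Then
$$3\|tf_1\|^2-1=\tfrac12\kappa t^2\theta ,$$
and (3) shows that the scaled pair is stationary for $(\kappa,\beta)$. Both sides of (7) are multiplied by $\kappa t^2/2$. The new Hessian of $\Psi/4$ is $\kappa t^2/2$ times the old one, plus the positive semidefinite matrix
$$(6-3\kappa)t^2\,(f_1f_1^{\top}\oplus f_2f_2^{\top}).$$
Power fractions and directions are unchanged, which completes the proof. ∎

## APPENDIX C

We prove Proposition 4.

### A. Linearization

Let $f_3$ have the form of Section III-A with $m=3$. Let the other filters have that form with $m=1$, all supports being disjoint. This is an equilibrium for every $R$.

Put $n_k=\|f_k\|^2$ and $u_k=f_k/\sqrt{n_k}$. The source space is the orthogonal sum of three parts: $U=\mathrm{span}(u_1,\dots,u_K)$, the plane orthogonal to $u_3$ within the support of $f_3$, and the three unused sources. Correspondingly, (4) and (5) give
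$$\mathcal J=\mathcal H\oplus\Theta'\oplus\Theta'\oplus\Theta\oplus\Theta\oplus\Theta . \tag{14}$$
Here $\Theta=\mathrm{diag}(\theta_1,\dots,\theta_K)$, and $\Theta'$ is $\Theta$ with $\theta_3$ replaced by $-2\theta_3$.

The block $\mathcal H$ acts on $\mathbb R^K\otimes U$. In the coordinates $\varphi_{kl}=\langle\xi_k,u_l\rangle$, it equals $2$ on each $\varphi_{kk}$. On each pair $(\varphi_{kl},\varphi_{lk})$, it equals
$$\begin{pmatrix}\theta_k+b_{kl}n_l& b_{kl}\sqrt{n_kn_l}\\ b_{lk}\sqrt{n_kn_l}&\theta_l+b_{lk}n_k\end{pmatrix}. \tag{15}$$
These blocks have positive trace and determinant, so $\mathcal H$ is positive stable.

### B. Stabilization Rules

Call a matrix $\mathcal M$ on $\mathbb R^K\otimes\mathcal V$ *stabilizable* if $(I\otimes R)\mathcal M$ is positive stable for some positive definite $R$ on $\mathcal V$. We must show that $\mathcal J$ is stabilizable. We use three rules.

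**R1)** Stabilizability is preserved by inversion, and by congruence with $I\otimes X$ for invertible $X$.

Indeed, replace $R$ by $R^{-1}$ or by $X^{-1}RX^{-\top}$, respectively, and use similarity.

**R2)** Let $\mathcal V=\mathcal V_1\oplus\mathcal V_2$. If the block $\mathcal M_{11}$ and its Schur complement $\mathcal M/\mathcal M_{11}$ are stabilizable, then so is $\mathcal M$.

This is the block form of the argument in [12]. Take $R=R_1\oplus\varepsilon R_2$ and let $\varepsilon\to0$. One group of eigenvalues tends to the spectrum of $(I\otimes R_1)\mathcal M_{11}$. The others, divided by $\varepsilon$, tend to the spectrum of $(I\otimes R_2)(\mathcal M/\mathcal M_{11})$.

**R3)** Let $A$ act on $\mathbb R^K\otimes U$, let $D$ be $K\times K$, and let $\mathcal N$ be a further summand (possibly absent), all invertible. Let $x\in U$, and suppose that
$$\Delta=D^{-1}+(I\otimes x)^{\top}A^{-1}(I\otimes x) \tag{16}$$
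is positive stable. If $(A+D\otimes xx^{\top})\oplus\mathcal N$ is stabilizable, then so is $A\oplus D\oplus\mathcal N$.

To see this, invert the latter matrix and replace the basis vector $w$ carrying $D$ by $w+x$. Its block becomes $\Delta$. By the Woodbury identity, the Schur complement of that block is $(A+D\otimes xx^{\top})^{-1}\oplus\mathcal N^{-1}$. Now apply R1) and R2).

As a first reduction, pair each $\Theta'$ in (14) with one $\Theta$. Let $w$ and $v$ be the respective source directions, and use the basis $(v+tw,\,w)$ with $t^2<1/2$. The first block, $\Theta+t^2\Theta'$, is positive definite. Its Schur complement is $\Theta\Theta'(\Theta+t^2\Theta')^{-1}$. After rescaling $w$, this is a diagonal matrix $D_t$ with
$$(D_t)_{33}=-1,\qquad (D_t)_{kk}=\frac{\theta_k(1-2t^2)}{2\theta_3(1+t^2)}\quad(k\ne3).$$
The entries with $k\ne3$ are positive and tend to zero as $t^2\uparrow1/2$. By R1) and R2), it suffices to stabilize $\mathcal H\oplus\Theta\oplus D_t\oplus D_t$.

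### C. Effect of the Unbalanced Triangle

Apply R3) to the remaining $\Theta$ with $x=\sqrt\delta\,\bar u$, where $\bar u=u_1+u_2+u_3$. For small $\delta>0$, the matrix $\Delta=\Theta^{-1}+O(\delta)$ is positive stable. It remains to stabilize $A\oplus D_t\oplus D_t$, where
$$A=\mathcal H+\delta\,\Theta\otimes\bar u\bar u^{\top}.$$

Let $o$ denote the two coordinates $(\varphi_{31},\varphi_{32})$, and let $c$ denote all the others. By (15), $A_{cc}$ is invertible for small $\delta$. Define
$$\Gamma_0=A_{oo}-A_{oc}A_{cc}^{-1}A_{co}=\Sigma+\begin{pmatrix}0&\omega\\-\omega&0\end{pmatrix},\qquad\Sigma=\Sigma^{\top}.$$
As $\delta\to0$, the matrix $\Sigma$ tends to a positive diagonal matrix and $\omega\to0$. We claim that $\omega\ne0$ for small $\delta>0$.

The nine coordinates $\varphi_{kl}$ with $k,l\le3$ form a direct summand of $A$, so we may take $K=3$ in proving the claim. In row $\varphi_{kl}$ of $\mathcal H^{-1}$, let $r_{kl}$ be the diagonal entry and $h_{kl}$ the entry in column $\varphi_{lk}$. By (15), $h_{kl}$ is $-b_{kl}$ times a positive factor symmetric in $k$ and $l$.

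With $E=I\otimes\bar u$, the Woodbury identity gives
$$A^{-1}=\mathcal H^{-1}-\delta\,\mathcal H^{-1}E\,Y E^{\top}\mathcal H^{-1},\qquad Y=(\Theta^{-1}+\delta E^{\top}\mathcal H^{-1}E)^{-1}.$$
For $k\neq l$, we have $Y_{kl}=-\delta\theta_k\theta_lh_{kl}+O(\delta^2)$. Moreover,
$$(A^{-1})_{31,32}=-\delta\,(r_{31}e_3+h_{31}e_1)^{\top}Y(r_{32}e_3+h_{23}e_2).$$
Subtract the same expression with 1 and 2 exchanged. The terms containing $Y_{33}$ cancel, and those containing exactly one factor $r$ cancel to leading order. This leaves
$$(A^{-1})_{31,32}-(A^{-1})_{32,31}=\delta^2\theta_1\theta_2\,(h_{12}h_{23}h_{31}-h_{21}h_{32}h_{13})+O(\delta^3).$$
The leading coefficient is nonzero by (9). Since $(A^{-1})_{oo}=\Gamma_0^{-1}$, the claim follows.

### D. Stabilization of the Two Negative Directions

For $\lambda$ near zero, put
$$M(\lambda)=I+A_{oc}(A_{cc}-\lambda I)^{-1}A_{cc}^{-1}A_{co}.$$
By (15), $M(\lambda)\to\mathrm{diag}(m_1,m_2)$ as $(\delta,\lambda)\to0$, with $m_1,m_2\ge1$. Fix $0<\eta<\min(1,m_1/m_2)$.

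For small $\delta$, the matrix $\Sigma-|\omega|\,\mathrm{diag}(-\eta,1)$ is positive definite. Its Cholesky factorization has the form $z_1z_1^{\top}+z_2z_2^{\top}$, where $z_1\in\mathrm{span}(u_1,u_2)$, $z_2=s\,u_2$, and $s$ stays bounded away from zero. Set $\Gamma_j=\Gamma_{j-1}-z_jz_j^{\top}$ for $j=1,2$. Then
$$\Gamma_2=\begin{pmatrix}-\eta|\omega|&\omega\\-\omega&|\omega|\end{pmatrix},$$
and, for small $\delta$,
$$\det\Gamma_0>0,\qquad\det\Gamma_1=(1-\eta)\omega^2-\eta|\omega|s^2<0,\qquad\det\Gamma_2=(1-\eta)\omega^2>0. \tag{17}$$

Define $A_0^*=A$ and $A_j^*=A_{j-1}^*-e_3e_3^{\top}\otimes z_jz_j^{\top}$. Only the $oo$ block changes. So $A_j^*$ has Schur complement $\Gamma_j$ and is invertible.

We show that $A_2^*$ is positive stable for small $\delta$. Its limit as $\delta\to0$ differs from $\mathcal H$ only in the blocks (15) for the pairs $\{3,1\}$ and $\{3,2\}$. In each of these, the diagonal entry belonging to equalizer 3 is lowered to the nonnegative value that makes the block singular. The block then has one zero eigenvalue and one positive eigenvalue. Hence all but two eigenvalues of $A_2^*$ stay in the open right half-plane.

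The two remaining eigenvalues solve $\det(\Gamma_2-\lambda M(\lambda))=0$. Put $\lambda=|\omega|\ell$ and divide by $\omega^2$. The left side converges, locally uniformly in $\ell$, to
$$m_1m_2\ell^2-(m_1-\eta m_2)\ell+1-\eta .$$
Both roots of this polynomial have positive real part. By Hurwitz's theorem, so do the two small eigenvalues.

Fix such a $\delta$. Define $A_0=A$ and $A_j=A_{j-1}+D_t\otimes z_jz_j^{\top}$, and let $t^2\uparrow1/2$. Then $A_j\to A_j^*$, so eventually $A_1$ is invertible and $A_2$ is positive stable.

It remains to check the matrices
$$\Delta_j=D_t^{-1}+(I\otimes z_j)^{\top}A_{j-1}^{-1}(I\otimes z_j),\qquad j=1,2 .$$
Their off-diagonal entries are bounded, and their diagonal entries of index $k\ne3$ tend to $+\infty$. By the matrix determinant lemma and (17), the third diagonal entry tends to
$$-1+z_j^{\top}\Gamma_{j-1}^{-1}z_j=-\frac{\det\Gamma_j}{\det\Gamma_{j-1}}>0 .$$
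A fixed diagonal similarity makes the off-diagonal entries of row 3 as small as we wish. Gershgorin's theorem then shows that both $\Delta_j$ are positive stable when $t^2$ is close to $1/2$.

Two applications of R3) now stabilize $A\oplus D_t\oplus D_t$, and hence $\mathcal J$. Any instantaneous channel with $\mathcal T^{\top}\mathcal T$ equal to the resulting $R$ has the required trap. ∎
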